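# Anisotropic random fields in vector spin glasses: loss of the zero-temperature Heisenberg paramagnet, and quartic soft modes at strong field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fully-connected spin glass of unit vectors with $m\ge3$ components at zero temperature. The couplings are isotropic, and the random fields are Gaussian with positive definite covariance $D$. For isotropic $D$, the cavity method predicts a paramagnet at strong field, with density of states $\omega^{2m-1}$. We prove that neither prediction extends to general $D$. For $m=3$ and every $D$ that is not a multiple of the identity, macroscopically different configurations share the ground-state energy density. For every $m\ge 3$, suppose that the smallest eigenvalue of $D$ is simple and that the field exceeds a threshold depending on the shape of $D$. Then, in every subsequential limit, the fraction of ground-state modes below frequency $\omega$ lies between two multiples of $\omega^5$ for small $\omega$. This is the integrated $\omega^4$ law of glasses. A finite share of the weight of these modes sits on a number of sites comparable to the number of modes.

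## I. Introduction

The soft non-phononic modes of glasses are quasi-localized, and their density of states grows as $\omega^4$ [2]. Phenomenological theories trace this exponent to degrees of freedom whose effective potential is almost purely quartic [3,4]. A microscopic theory has to produce such potentials, and to show that the interactions do not deplete them.

Franz, Nicoletti, Parisi and Ricci-Tersenghi [1] found quasi-localized modes in the fully-connected vector spin glass. In an isotropic random field this model has a zero-temperature transition for $m\ge3$ [5]. Above the critical field they obtained an isolated minimum and a Hessian pseudo-gap $\lambda^{m-1}$, in agreement with the theory of deformed Wigner matrices [6]. Stable minima of vector $p$-spin models behave in the same way [7]. The resulting density of states is $\omega^{2m-1}$, and the mismatch with glasses is pointed out in [1]. In the spin glass phase those authors expect an $\omega^2$ law and delocalized modes.

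A quartic law is known from a different mean-field model, made of scalar anharmonic oscillators [8]. There, effective double wells destroy replica symmetry. Folena and Urbani [9] obtained the law just inside the broken phase by assuming that the cavity fields have positive density at the quartic point. Simulations support it deep in that phase [10]. For spherical models, Sellke [13] rigorously related the Hessian of near-ground states to the Parisi solution.

Here we ask how far the picture of [1] extends. We keep its Hamiltonian and change only the covariance of the fields. Uniform fields and single-ion terms are known to alter the phase diagram [11], but we add no such term, and every spin on its own still has a single well. The anisotropy enters through the Onsager reaction, which becomes a matrix. An easy axis of this matrix gives a double well to the spins with small cavity field. These spins destabilize the paramagnet, as Ising spins do at zero temperature [12], and the boundary of the double-well region supplies quartic potentials.

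Two difficulties have to be met. The first is to bound the depletion caused by replica symmetry breaking with a matrix order parameter. The second is that the Hessian depends on the lengths of the local fields, which cannot be read off unit spins. We identify their law through a log-concavity property of the disorder conditioned on the ground state. Section II gives the results and derives them from one proposition, which is proved in the Appendices.

## II. Analytical solution of the model

### A. The model and the results

The Hamiltonian is
$$\mathcal H(S)=-\sum_{i<j}J_{ij}\,S_i\cdot S_j-\sum_i b_i\cdot S_i,\qquad S_i\in\mathbb R^m,\quad |S_i|=1,\quad m\ge3 .$$
The $J_{ij}=J_{ji}\sim\mathcal N(0,1/N)$ and the $b_i\sim\mathcal N(0,D)$ are independent, with $D\succ0$. Ref. [1] treats $D=\Delta^2I$.

The ground state is almost surely unique, because $\min\mathcal H$ is concave in $b$ and hence differentiable almost everywhere. Its local fields $F_i=\sum_jJ_{ij}S_j+b_i$ have the form $\mu_iS_i$. The Hessian $\mathcal M$ is the quadratic form $v\cdot(\mu-J)v$ restricted to $v_i\perp S_i$. Let $\rho_N$ be the empirical law of its eigenvalues $\lambda=\omega^2$.

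**Theorem 1.** *Let $m=3$, and let $D\succ0$ not be a multiple of the identity. There is $c>0$ such that, for every $\eta>0$, with probability tending to one there are two configurations with*
$$\mathcal H(S),\ \mathcal H(S')\le\min\mathcal H+\eta N,\qquad \sum_i|S_i-S_i'|^2\ge cN .$$
*The same holds for every $m\ge3$ under the hypotheses of Theorem 2.*

**Theorem 2.** *Let $m\ge3$ and $D=\Delta^2D_0$, where $D_0\succ0$ has a simple smallest eigenvalue. There is $\Delta_0(D_0)$ such that the following holds almost surely when $\Delta\ge\Delta_0$. Every sequence of sizes has a subsequence along which $\rho_N$ converges weakly to a law $\rho$ with*
$$c\lambda^{5/2}\le\rho([0,\lambda])\le C\lambda^{5/2}\qquad\text{for all small }\lambda .$$
*For each small $\lambda$ and all large $N$ in the subsequence, some set of at most $C\lambda^{5/2}N$ sites carries a fraction at least $c$ of the total weight of the eigenvectors below $\lambda$. The positive constants may depend on the subsequence, but not on $\lambda$.*

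The matrix $D_0$ may be arbitrarily close to the identity. For matrices, $|\cdot|$ is the operator norm, $\|\cdot\|$ is the Frobenius norm, and a dot is the entrywise scalar product.

### B. The single-spin problem

Let $L\succeq0$ have eigenvalues $\ell_1\ge\ell_2\ge\cdots$, and work in its eigenbasis. A spin with cavity field $H$ and reaction matrix $L$ solves
$$\psi(H)=\max_{|S|\le1}\big(H\cdot S+\tfrac12S\cdot LS\big).$$
Every $H$ can be written as $(\mu-L)\sigma$ with $|\sigma|=1$, $\mu=\ell_1+\nu$ and $\nu\ge0$. Then
$$\psi(H)-H\cdot S-\tfrac12S\cdot LS=\tfrac12(S-\sigma)\cdot(\mu-L)(S-\sigma)+\tfrac\mu2(1-|S|^2),\tag{1}$$
so $\sigma$ is a maximizer.

The open set $\{\nu>0\}$ has full measure. On it $\sigma(H)$ is smooth, and
$$K:=\nabla\sigma=[P(\mu-L)P]^{-1},\qquad dH=\det(K^{-1})\,d\nu\,d\sigma .\tag{2}$$
Here $P=I-\sigma\sigma^T$, and inverses and determinants are taken on $\sigma^\perp$. As $|H|\to\infty$, both $\sigma-H/|H|$ and $|H|K-P$ tend to zero.

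Suppose now that $\ell_1>\ell_2$. The next three facts hold with constants locally uniform in $L$.

*Soft spins.* A unit vector $v\perp\sigma$ has $1-v_1^2\ge\sigma_1^2$, with equality for $v\propto Pe_1$. So for $\nu\le1$ the smallest eigenvalue of $K^{-1}$ is comparable to $\nu+\sigma_1^2$. The others are of order one, by interlacing. Put $\mathcal C=\{H:\sigma_1^2<\nu<1\}$. Then (2) gives, for small $\lambda$,
$$\mathrm{Leb}\{|K|\ge1/\lambda\}\asymp\mathrm{Leb}\big(\mathcal C\cap\{|K|\ge1/\lambda\}\big)\asymp\lambda^{5/2}.\tag{3}$$

*Double wells.* The set $\{\nu=0\}$ is a solid ellipsoid in the hyperplane $H_1=0$, which we call the slit. Across it, $\sigma$ jumps between two maximizers $\sigma^\pm$ with $\sigma_1^\pm=\pm\delta$. The part with $\delta$ in an interval $d\delta$ has area at most $C\delta\,d\delta$.

*Quartic stability.* For $|S|=1$ and $d=S-\sigma$,
$$d\cdot(\mu-L)d\ge c|d|^4\qquad\text{if }\nu\ge\sigma_1^2\ \text{ or }\ |d|\ge8|\sigma_1|.\tag{4}$$
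Indeed, let $d_\perp$ be the part of $d$ orthogonal to $e_1$. The left side is at least $\nu d_1^2+(\ell_1-\ell_2)|d_\perp|^2$, and $2|d_\perp|\ge|S_1^2-\sigma_1^2|=|d_1||d_1+2\sigma_1|$.

### C. The cavity equations

Let $\pi_N$ be the empirical law of the pairs $(S_i,F_i)$ in the ground state. Call a law $\pi$ *admissible* if, along some sequence of sizes, every weak neighbourhood of $\pi$ contains $\pi_N$ with probability $e^{-o(N)}$.

The $\pi_N$ are almost surely tight, since $\sum|F_i|^2=O(N)$. The Borel–Cantelli lemma, applied to a countable base of neighbourhoods, shows that almost surely all their limit points are admissible.

Write $p_b$ for the density of $\mathcal N(0,D)$, and set
$$\bar p=\max p_b,\qquad \ell_D=\mathbb E|D^{-1}b|,\qquad A(L)=\sup_Y\mathbb E|K(Y)|^2 .$$
The supremum is over random vectors $Y$ with density at most $\bar p$.

**Proposition 3.** *Let $\pi$ be admissible. There are a matrix $L\succeq0$, a random vector $H$ coupled to $b\sim\mathcal N(0,D)$, and a non-increasing integrable function $\gamma\ge0$ on $(0,1]$, with the following properties.*

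*(a) $\pi$ is the law of $(\sigma(H),\mu(H)\sigma(H))$.*

*(b) $H$ has density at most $\bar p$, and $\mathbb E|H-b|^2\le(1+\ell_D)^2$. Moreover $\operatorname{tr}L\le\ell_D$, $\mathbb E|K(H)|^2<\infty$, and $L=\mathbb EK(H)$.*

*(c) If $\gamma\not\equiv0$, the conclusion of Theorem 1 holds. If $\gamma\equiv0$, then $H-b$ is independent of $b$ and has law $\mathcal N(0,Q)$ with $Q=\mathbb E\sigma\sigma^T$, and $L=\mathbb E[\sigma b^T]D^{-1}$.*

*(d) Suppose that $\ell_1>\ell_2$ and that $A\le1/(4m)$ in a neighbourhood of $L$. Then $\gamma(t)\le Ct^{-5/8}$, and the density of $H$ is bounded below by a positive constant on $\mathcal C$.*

The function $\gamma(t)$ is the zero-temperature Parisi order parameter at overlap $1-t$. The depletion of quartic potentials is controlled by $\int t^{-1/3}\gamma(t)\,dt$. This integral converges because $5/8<2/3$.

### D. The reaction matrix at strong field

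For $Y\sim\mathcal N(0,\Sigma)$, let $\chi(\Sigma)=\mathbb E\nabla(Y/|Y|)$. This matrix is diagonal in an eigenbasis of $\Sigma$. Gaussian integration by parts gives
$$\chi_\alpha=\mathbb E\Big[z_\alpha^2\Big(\sum_\beta\Sigma_\beta z_\beta^2\Big)^{-1/2}\Big],\qquad z\sim\mathcal N(0,I).$$
Symmetrizing under the exchange of two coordinates of $z$ shows that
$$\Sigma_\alpha<\Sigma_\beta\ \Longrightarrow\ \chi_\alpha>\chi_\beta .\tag{5}$$

Take $D=\Delta^2D_0$ as in Theorem 2. Since $\psi$ is convex and 1-Lipschitz, the divergence theorem gives
$$\mathbb E[\operatorname{tr}K;\,|H|\le\epsilon\Delta]\le C\bar p\,(\epsilon\Delta)^{m-1}\le C\epsilon^{m-1}/\Delta .$$
On the complementary event we use $|L|=O(1/\Delta)$ and $\mathbb E|H-b|^2=O(1)$. The identity $L=\mathbb EK$ then yields $\Delta L\to\chi(D_0)$ as $\Delta\to\infty$, uniformly in $\pi$. By (5), $\ell_1>\ell_2$ for large $\Delta$.

Now let $\Delta L$ range over a small fixed neighbourhood of $\chi(D_0)$. For $|H|\ge2|L|$ we have $|K|\le2/|H|$. By (3) and scaling, the integral of $|K|^2$ over $|H|\le2|L|$ is $O(\Delta^{2-m})$. Since $\bar p=O(\Delta^{-m})$ and $m\ge3$, it follows that $A=O(\Delta^{-2})$.

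Thus (d) applies for $\Delta\ge\Delta_0$. Together with (b) and (3), it gives
$$\mathbb P(|K(H)|\ge1/\lambda)\asymp\lambda^{5/2}.\tag{6}$$

### E. Absence of the paramagnetic phase

We prove Theorem 1. Take any admissible law. By (c), it suffices to exclude $\gamma\equiv0$.

In that case $H\sim\mathcal N(0,D+Q)$. Integration by parts in $L=\mathbb E[\sigma b^T]D^{-1}$ shows that $L$ is the Gaussian average of the *distributional* derivative of $\sigma$. If $\ell_1>\ell_2$, the slit contributes a positive multiple of $e_1e_1^T$, which contradicts $L=\mathbb EK$. This settles the case covered by Theorem 2.

For $m=3$, two possibilities remain.

If $\ell_1=\ell_2>\ell_3$, the top eigenspace meets $\sigma^\perp$, so $|K|=1/\nu$. Also $\det K^{-1}\ge c\nu$ for $|\sigma_3|\le1/2$. Hence $\mathbb E|K|^2\ge c\int_0^1d\nu/\nu=\infty$, contradicting (b).

If $L$ is scalar, then $\sigma=H/|H|$ and $L=\chi(D+Q)$. By (5), $D+Q$ is scalar. Then $Q=\mathbb E\sigma\sigma^T$ is scalar, and so is $D$, contrary to the hypothesis. ∎

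### F. The lower edge of the Hessian spectrum

We turn to Theorem 2. Pass to a subsequence with $\pi_N\to\pi$. For bounded continuous $w$ and $\operatorname{Im}z>0$,
$$\frac1N\sum_iw(S_i,\mu_i)\operatorname{tr}(\mathcal M-z)^{-1}_{ii}\to\mathbb E[w\operatorname{tr}G(z)],$$
where
$$G(z)=[P(\mu-z-g(z))P]^{-1},\qquad g(z)=\mathbb EG(z),\qquad\operatorname{Im}g\succeq0 .\tag{7}$$

For deterministic $(S_i,\mu_i)$ taking finitely many values, this is the global law for Gaussian block matrices [19]. To allow dependence on $J$ we use a union bound, as in [20]. The weighted trace is $O(1/N)$-Lipschitz in the variables $\sqrt NJ_{ij}$. Deviations therefore have probability $e^{-cN^2}$, while there are only $e^{O(N)}$ assignments of values to sites. Finally, rounding $(S_i,\mu_i)$ is a small perturbation in norm, and truncating large $\mu_i$ is a perturbation of small rank.

Write $A=A(L)$. For $\operatorname{Re}z<0$ and $\operatorname{Re}g\preceq L$ we have $|G|\le|K|$ and $\operatorname{Re}G\preceq K$. Since $\mathbb EK=L$, the map $g\mapsto\mathbb EG$ is a contraction of $\{\operatorname{Re}g\preceq L\}$, with constant $A$. Its fixed point is analytic in $z$, and has $\operatorname{Im}g\succeq0$ when $\operatorname{Im}z>0$. For $\operatorname{Im}z>1$ the solution of (7) is unique, again by contraction. So the fixed point is $g(z)$ on the whole left half-plane.

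In particular $g(-s)=L-u$ for $s>0$, with $0\preceq u\preceq sI$. Put $\Theta=sI+u$ and $\mathcal A(B)=\mathbb E[KBK]$. The resolvent identity gives
$$u=\mathcal A(\Theta)-\mathcal R,\qquad\mathcal R=\mathbb E[K\Theta G(-s)\Theta K]\succeq0 .$$
By (6),
$$\operatorname{tr}\mathcal R\le Cs^2\,\mathbb E\big[|K|^2\min(|K|,1/s)\big]\le Cs^{3/2}.$$
Inverting $1-\mathcal A$, we find a constant $c_1$ such that
$$(m-1)\int\frac{\rho(d\lambda)}{\lambda+s}=\operatorname{tr}g(-s)=\operatorname{tr}L-c_1s+O(s^{3/2}).$$
Monotone convergence identifies the first two coefficients with the first two negative moments of $(m-1)\rho$. Subtracting them leaves
$$\int\frac{s^2\rho(d\lambda)}{\lambda^2(\lambda+s)}\le Cs^{3/2}.$$
The integrand is at least $1/(2s)$ on $[0,s]$. Therefore $\rho([0,s])\le2Cs^{5/2}$.

### G. Localization at the lower edge

Let $a(\sigma,\mu)$ be the smallest eigenvalue of $P(\mu-L)P$ on $\sigma^\perp$. Choose a continuous $w$ with $1_{\{a\le s/2\}}\le w\le1_{\{a<s\}}$. Let $\rho_w$ be the measure with Stieltjes transform $\mathbb E[w\operatorname{tr}G]$. It has mass $(m-1)\mathbb Ew$, and $\rho_w\le(m-1)\rho$.

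Where $w>0$ we have $\operatorname{tr}G(-s)\ge(a+|\Theta|)^{-1}\ge1/(3s)$. Splitting the Stieltjes integral at $\lambda=6ms$ gives
$$\frac{\mathbb Ew}{3s}\le\frac{\rho_w([0,\lambda))}{s}+\frac{\mathbb Ew}{6s}.$$
By (6), $\rho_w([0,\lambda))\ge\mathbb Ew/6\ge c\lambda^{5/2}$. This proves the lower bound on $\rho$.

It also shows that, for large $N$, the eigenvectors below $\lambda$ put weight at least $c\lambda^{5/2}N$ on the sites with $a(S_i,\mu_i)\le s$. There are at most $C\lambda^{5/2}N$ such sites, and at most $C\lambda^{5/2}N$ such eigenvectors. This completes the proof of Theorem 2. ∎

## III. Discussion

For Heisenberg spins in nondegenerate centred Gaussian fields, the isotropy assumed in [1] is necessary for an isolated paramagnetic minimum. At strong field and generic covariance, the exponent $2m-1$ is replaced by $4$ for every $m\ge3$.

The same examples separate two phenomena that occur together in the picture of [1]. Replica symmetry is broken, yet $\int\lambda^{-2}d\rho$ is finite and the soft modes remain quasi-localized. A spin glass phase therefore need not delocalize the edge of the spectrum. This does not contradict the predictions of [1] for isotropic fields.

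Theorem 2 concerns the exact ground state and the integrated density of states. We have not proved that $\rho$ is unique, or that $\rho([0,\lambda])/\lambda^{5/2}$ converges. The threshold $\Delta_0$ is not shown to be uniform as $D_0\to I$. We expect, without proof, that weak generic anisotropy gives the quartic law throughout the former paramagnetic phase, below a crossover $\lambda\sim\ell_1-\ell_2$.

## Appendix A: Parisi solutions attached to a ground state

**The Parisi formula.** Let the spins $\tau_i\in\mathbb R^k$ have a compactly supported law $P_1$. Let $H_N$ be centred Gaussian with covariance $N\xi(N^{-1}\sum_i\tau_i\tau_i'^T)$. Assume that $\xi$ is a convex polynomial with $\xi(0)=0$ and $\xi(a)=\xi(a^T)$, and that $\xi$ and $\nabla\xi$ are increasing on positive semidefinite matrices.

Put $\hat r=N^{-1}\sum_i\tau_i\tau_i^T$. For symmetric $x$, let $\langle\cdot\rangle$ be the Gibbs measure with exponent $H_N-N\xi(\hat r)/2+Nx\cdot\hat r$. H.-B. Chen [14] proved that its free energy converges to $\mathscr P(x)=\min_q\mathscr P(q,x)$. The minimum is over increasing positive semidefinite paths on $[0,1]$, and
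$$\mathscr P(q,x)=\mathbb E\log\iint e^{w(\alpha)\cdot\tau+(x-\frac12\nabla\xi(q(1)))\cdot\tau\tau^T}dP_1\,d\mathfrak R+\frac12\int_0^1\big(q\cdot\nabla\xi(q)-\xi(q)\big).$$
Here $\mathfrak R$ is the Ruelle cascade with uniform overlap, and $w$ is Gaussian with covariance $\nabla\xi(q(\alpha\wedge\alpha'))$. He also proved that $\mathscr P$ is convex and differentiable, that $\hat r\to\nabla\mathscr P(x)$ in probability, and that the free energy of $H_N$ itself converges. In particular $e=-\lim N^{-1}\mathbb E\min\mathcal H$ exists.

The first term of $\mathscr P(q,x)$ has variation $-\frac12\int\Gamma\cdot\delta(\nabla\xi\circ q)$, where $\Gamma(s)$ is the mean of $\tau\tau'^T$ given $\alpha\wedge\alpha'=s$. The path $\Gamma$ is increasing [15]. We also use the representation of these objects by the Parisi equation and its diffusion [16], written out below.

**Choice of the parameters.** Fix an admissible $\pi$, and a sequence $f_j$ of polynomials dense in the continuous functions on the unit ball. Let $S$ be uniform on the ball, and put
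$$\tau=(S,1,f_1(S),\dots,f_n(S)),\qquad r_0=\int\tau\tau^Td\pi .$$
Since $\mathcal H$ is affine in each spin, passing from spheres to balls does not change its minimum.

Take $H_N=-\beta\mathcal H$, with diagonal couplings added at a cost $O(\sqrt N)$. Then $\xi(a)=\beta^2(\frac12\|a_S\|^2+D\cdot a_S)$, where $a_S$ is the block belonging to $S$.

Let $\mathscr P^*$ be the convex conjugate of $\mathscr P$, and let $r$ maximize
$$\tfrac12\xi(r)-\beta\|r-r_0\|^2-\mathscr P^*(r).$$
Set $x=\frac12\nabla\xi(r)-2\beta(r-r_0)$. Then $x\in\partial\mathscr P^*(r)$, so $r=\nabla\mathscr P(x)$.

Cover the range of $\hat r$ by small balls and apply the exponential Chebyshev inequality. This shows that the maximum above bounds the limiting free energy of $-\beta\mathcal H-\beta N\|\hat r-r_0\|^2$. By admissibility and Gaussian concentration, the penalty changes the expected ground-state energy by $o(N)$ along the given sizes. So the maximum is at least $\beta(e-o_\beta(1))$.

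Under $\langle\cdot\rangle$, the exponent is at least $N\mathscr P(x)-o(N)$ with probability tending to one. With the same probability, therefore,
$$-\mathcal H/N\ge e-o_\beta(1)+\|r-r_0\|^2 .$$
Thus $r\to r_0$ as $\beta\to\infty$.

Put $v(S)=-2(r-r_0)\cdot\tau\tau^T$, and let $dS$ be normalized. We can choose $\beta=\beta_n\to\infty$ and $\epsilon_n\to0$ so that $\|r-r_0\|\le\epsilon_n$, $|v|\le\epsilon_n$, the samples satisfy $-\mathcal H/N\ge e-\epsilon_n$ with probability tending to one, and
$$(1-\epsilon_n)|y|-\epsilon_n\le\Phi_0(y):=\beta^{-1}\log\int e^{\beta(y\cdot S+v(S))}dS\le|y|+\epsilon_n .$$
Let $\kappa_y$ be the probability law proportional to this integrand. We usually omit the index $n$.

**The diffusion.** Let $q$ minimize $\mathscr P(\cdot,x)$. The variation in the direction $\Gamma-q$ equals $-\frac{\beta^2}2\int\|\Gamma_S-q_S\|^2$. Hence $q_S=\Gamma_S\preceq Q:=r_S$.

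Join the matrices $0$, $Q-q_S(s)$ and $Q$ by straight segments. This gives an increasing path $T(t)$, parametrized by $\operatorname{tr}T(t)=t\in[0,t_*]$. Here $t_*=\operatorname{tr}Q\le1$ is bounded away from zero, because $e>0$. Let $\zeta$ be $\beta$ times the law of $\operatorname{tr}(Q-q_S(s))$ for uniform $s$, and set
$$\gamma(t)=\zeta([t,t_*]),\qquad L_t=\int_0^t\gamma\,dT .$$

Time runs *downward*, from $t_*$ to $0$. The Parisi equation and its diffusion are
$$\partial_t\Phi_t=\tfrac12\big(\dot T\cdot\nabla^2\Phi_t+\gamma\,\nabla\Phi_t\cdot\dot T\nabla\Phi_t\big),$$
$$X_t=b+Z_{t_*}-Z_t+\int_t^{t_*}\gamma\,\dot TM_u\,du,\qquad M_u=\nabla\Phi_u(X_u).$$
The Gaussian process $Z$ has independent increments and covariance $T(t)$. Let $\mathcal F_t$ be generated by $b$ and the increments on $[t,t_*]$, so that $Z_t$ is the noise still to come.

Draw $S$ from $\kappa_{X_0}$. Then $M_t=\mathbb E[S|\mathcal F_t]$ and $\mathbb ESS^T=Q$. Put $V(t)=\mathbb E\operatorname{Cov}(S|\mathcal F_t)$, which increases with $t$. The relation $q_S=\Gamma_S$ reads
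$$V=T\quad\text{on }\operatorname{supp}\zeta .\tag{A1}$$
Itô's formula gives
$$\mathbb E\nabla^2\Phi_t(X_t)=\int V(u\wedge t)\,\zeta(du)=L_t+\gamma(t)\big(V(t)-T(t)\big),\tag{A2}$$
$$\mathbb E[(S-M_t)Z_t^T]=\int_0^t\mathbb E\nabla^2\Phi_u(X_u)\,dT(u).\tag{A3}$$
At $t=t_*$, integration by parts in $b$ yields
$$L_{t_*}=\mathbb E[Sb^T]D^{-1},\qquad\int\gamma\,dt=\operatorname{tr}L_{t_*}\le\ell_D .\tag{A4}$$

Along the fixed path $T$, the functional $\mathscr P/\beta$ equals $\mathbb E\Phi_{t_*}(b)-\frac12\int\gamma\,(Q-T)\cdot dT$ plus a constant. Its variation in $\zeta$ is $\frac12\int h\,d(\delta\zeta)$, where
$$h(t)=\int_0^t(T-V)\cdot dT .$$
So $\zeta$ is supported on the minimizers of $h$. By (A4), its smallest support point is at most $\ell_D/\beta$. Since $h(0)=0$ and $|h'|\le1$,
$$h\ge-\ell_D/\beta\ \text{ everywhere},\qquad h\le0\ \text{ on }\operatorname{supp}\zeta .\tag{A5}$$

**A comparison inequality.** The control representation of Auffinger and Chen [17], which follows from Itô's formula, states that
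$$\Phi_t(y)=\max_a\mathbb E\Big[\Phi_0\Big(y+Z_t+\int_0^t\gamma\dot Ta_u\,du\Big)-\frac12\int_0^t\gamma\,a_u\cdot\dot Ta_u\,du\Big].$$
The maximum is over adapted controls, and is attained at $M$. We use martingale controls, in the spirit of [18].

For a random vector $R$ in the unit ball, let $R_u=\mathbb E[R|\mathcal F_u]$, and define
$$\mathcal V_t(R)=\mathbb E\Big[\int_0^t\gamma\,(R-R_u)\cdot\dot T(R-R_u)\,du\,\Big|\,\mathcal F_t\Big],$$
$$\mathcal J_t(R)=\mathbb E\big[R\cdot(X_t+Z_t)+\tfrac12R\cdot L_tR\,\big|\,\mathcal F_t\big]-\tfrac12\mathcal V_t(R).$$
The control $(1-\epsilon_n)R_u$, and the bound $\Phi_0(X_0)\le M_0\cdot X_0+\epsilon_n$, give respectively the two sides of
$$\mathcal J_t((1-\epsilon_n)R)-\epsilon_n\le\Phi_t(X_t)\le\mathcal J_t(S)+\epsilon_n .$$

Let $\psi_t$ and $\sigma_t$ be the single-spin quantities for the matrix $L_t$. Taking $R$ constant on the left, and dropping $\mathcal V_t$ on the right, we get
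$$a\cdot y+\tfrac12a\cdot L_ta-\epsilon_n\le\Phi_t(y)\le\mathbb E\psi_t(y+Z_t)+\epsilon_n\qquad(|a|\le1-\epsilon_n).\tag{A6}$$
Next take $R=S^\circ:=\sigma_t(X_t+Z_t)$, and let $\nu^\circ$ be the corresponding value of $\nu$. By (1),
$$\mathbb E\big[\nu^\circ|S-S^\circ|^2\,\big|\,\mathcal F_t\big]+\mathcal V_t(S)\le\mathcal V_t(S^\circ)+C\epsilon_n(1+|X_t|).\tag{A7}$$

**The density of the cavity field.** Fix $s$. For $u\ge s$, let $W_u$ be a copy of the process $Z_u-Z_s$, and put $\Lambda_u=L_u-L_s$. Girsanov's theorem and the Parisi equation give the density of $X_s$:
$$p_s(y)=\mathbb E\Big[p_b(y+W_{t_*})\exp\int_{[s,t_*]}\big(\Phi_s(y)-\Phi_u(y+W_u)\big)\zeta(du)\Big].$$
For any fixed vector $w$, the Cameron–Martin shift $W_u\to W_u-\Lambda_uw$ turns this into
$$p_s(y)=\mathbb E\Big[p_b(y+W_{t_*}-\Lambda_{t_*}w)\exp\Big(-\int_{[s,t_*]}U_u\,\zeta(du)\Big)\Big],\tag{A8}$$
$$U_u=\Phi_u(y+W_u-\Lambda_uw)-\Phi_s(y)-w\cdot W_u+\tfrac12w\cdot\Lambda_uw .$$

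A constant control and Jensen's inequality give $\Phi_u(y')\ge\Phi_s(y'+\Lambda_ua)-\frac12a\cdot\Lambda_ua$. Suppose that
$$\Phi_s(y+z)\ge\Phi_s(y)+a\cdot z-B\quad\text{for all }z .$$
Then $U_u\ge d\cdot W_u+\frac12d\cdot\Lambda_ud-B$, where $d=a-w$.

Choose $w=\nabla\Phi_s(y)$. The case $a=w$, $B=0$ gives $U_u\ge0$, and hence $p_s\le\bar p$. For general $a$, bound $U_u$ below by the average of these two lower bounds. A Gaussian integral then gives
$$p_s(y)\le\bar p\,\exp\Big(\frac12\gamma(s)B-\frac18\int_s^{t_*}\gamma^2\,d\cdot\dot Td\;du\Big).\tag{A9}$$

## Appendix B: The zero-temperature limit

Pass to a subsequence in $n$ along which $T$ converges uniformly, $\zeta$ converges vaguely on $(0,1]$, $L_t$ converges for $t>0$, and $(b,Z_{t_*},S,X_0)$ converges in law. We keep the same letters for the limits. The limiting $\gamma(t)=\zeta([t,1])$ is integrable, so $t\gamma(t)\to0$. The mass that escapes to $t=0$ defines $L\succeq0$, through
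$$L_t=L+\int_0^t\gamma\,dT .$$
In the estimates below, $n\to\infty$ is taken first, at fixed $t$. The symbol $o(t)$ refers to the subsequent limit $t\to0$. The bound $\gamma_n(u)\le\ell_D/u$ lets us pass to the limit in $\int u\gamma_n$ and $\int\sqrt u\,\gamma_n$.

**Linear response.** Let $\mathcal G$ be a compact subset of $\{\nu>0\}$ for the matrix $L$. For small $t$, the maps $\sigma_t$ are uniformly smooth on a neighbourhood of $\mathcal G$, and $\nu^\circ\ge c$ there. Given $X_t\in\mathcal G$, the point $X_t+Z_t$ leaves that neighbourhood with probability at most $Ce^{-c/t}$. Thus, for $X_t\in\mathcal G$,
$$\mathcal V_t(S^\circ)\le C\int_0^tu\gamma\,du+Ce^{-c/t}=o(t).$$
Apply (A7), expand $\sigma_t$ to first order, and subtract the conditional mean. We obtain
$$\mathbb E\big[|S-M_t-K(X_t)Z_t|^2;\,X_t\in\mathcal G\big]=o(t).\tag{B1}$$
Taking conditional expectations gives, uniformly in $0\le u<u'\le t$,
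$$V(u')-V(u)\succeq\mathbb E\big[K(X_t)(T(u')-T(u))K(X_t);\,X_t\in\mathcal G\big]-o(t)I .\tag{B2}$$

Given $b$, the point $X_t$ stays within distance $2+\ell_D$ of $b$ with probability at least $3/4$. For any unit vectors $a,a'$, some direction $\sigma$ has $a\cdot Pa'\ne0$, and by compactness finitely many directions suffice. Let $\mathcal G$ contain distant balls of radius $3+\ell_D$ in those directions. The expectation in (B2) is then at least $c(u'-u)I$.

We draw three consequences.

First, $T_n$ equals $V_n$ on $\operatorname{supp}\zeta_n$ and is affine between support points. Applying (B2) at time $2t$ therefore gives
$$T(t)-T(s)\succeq\big(c(t-s)-o(t)\big)I\qquad(s<t,\ t\in\operatorname{supp}\zeta).\tag{B3}$$

Second, (B2) and monotonicity give $V(t)\succeq ctI$. We have $T_n\succeq V_n$ at the support points and at $t_*$. Interpolating gives $T(t)\succeq ctI$.

Third, (A5) gives, for $k>1$,
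$$V(t)\cdot(T(kt)-T(t))\le\int_0^{kt}V\cdot dT\le\tfrac12\|T(kt)\|^2 .$$
For a large fixed $k$ we have $T(kt)-T(t)\succeq tI$. Hence $\operatorname{tr}V(t)\le Ct$.

**Proof of (b).** We have
$$X_0-X_t-L_tS=Z_t+\int_0^t\gamma\dot T(M_u-S)\,du,$$
which is $O(\sqrt t)$ in $L^2$. Define $H$ as the limit in law of $X_0-LS$. Then $X_t$ converges to $H$ as $n\to\infty$ and then $t\to0$. So $H$ has density at most $\bar p$, and the bounds on $H-b$ and $\operatorname{tr}L$ follow from (A4).

Let $\mathcal G$ exhaust $\{\nu>0\}$ in the linear response estimate. This shows that $S=\sigma(H)$ in the limit. Hence $t_*\to1$, and $(S,X_0)$ converges in law to
$$\pi':=\text{the law of }(\sigma(H),\mu(H)\sigma(H)).$$
The spin marginal of $\pi'$ has full support on the sphere, by the argument with distant balls. It equals the spin marginal of $\pi$, since $\|r-r_0\|\le\epsilon_n$.

Insert $T(t)\succeq ctI$ and $\operatorname{tr}V(t)\le Ct$ in (B2), and let $\mathcal G$ grow. This gives $\mathbb E|K(H)|^2<\infty$.

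By (A2), the right side of (A3) is $LT(t)+o(t)$. By (B1) and the Cauchy–Schwarz inequality, its left side is
$$\mathbb E[K(X_t);X_t\in\mathcal G]\,T(t)+o(t)+O\big(t\,\mathbb P(X_t\notin\mathcal G)^{1/2}\big).$$
Multiply by $T(t)^{-1}$, let $t\to0$, and then let $\mathcal G$ grow. We obtain $L=\mathbb EK(H)$.

**Proof of (c).** If $\gamma\equiv0$, the drift on every interval $[t,t_*]$ vanishes in the limit. Then $H=b+Z_{t_*}$ and $L=L_{t_*}$, and (A4) gives the claim.

Otherwise $\int t^2\zeta_n(dt)\ge c_0>0$ for all large $n$. Fix such an $n$, and replace $\xi$ by $\xi+\theta\xi_1$, where
$$\xi_1(a)=(\operatorname{tr}a_S)^2-2t_*\operatorname{tr}a_S .$$
For small $\theta\ge0$ the Parisi formula still applies. The new model shrinks the fields slightly and adds an independent random quadratic form. With high probability this changes the exponent by $O(\sqrt\theta)N$, uniformly in the configuration.

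The finite-size free energy has $\theta$-derivative $-\frac12\mathbb E\langle\xi_1\rangle_\theta$, with $\xi_1$ evaluated at the overlap of two replicas. Its limit is at most $\mathscr P_\theta(q,x)$, with equality at $\theta=0$. Since $\Gamma_S=q_S$, this upper bound has derivative $-\frac12\int\xi_1(q)$ at zero. So for any $\theta_0>0$ and all large $N$, some $\theta\le\theta_0$ satisfies
$$\mathbb E\Big\langle\Big(t_*-\frac1N\sum_iS_i\cdot S_i'\Big)^2\Big\rangle_\theta\ge\frac{c_0}{2\beta}.$$

At $\theta=0$, differentiability of $\mathscr P$ makes the weight of $\{\|\hat r-r\|>\epsilon\}$ exponentially small, for each $\epsilon>0$. The same then holds for $\{-\mathcal H/N<e-2\epsilon_n\}$. Both sets remain negligible if $\theta_0$ is small.

Thus $d=(2N)^{-1}\sum|S_i-S_i'|^2\le2$ satisfies $\mathbb E\langle d^2\rangle_\theta\ge c_0/(3\beta)$. Integration by parts in the fields gives $\mathbb E\langle d\rangle_\theta\le2\ell_D/\beta$. It follows that $d\ge c_0/(12\ell_D)$ with probability at least $c_0/(24\beta)$.

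The best energy of a pair at such a distance is concentrated. So with probability tending to one there is such a pair with both energies at most $-(e-3\epsilon_n)N$. The same argument allows the additional constraint that both mean squared spin lengths are within $\epsilon_n$ of $t_*$. Since $t_*\to1$, normalizing the spins changes the energy densities and the distance by amounts that vanish as $n\to\infty$. This proves (c).

## Appendix C: The local fields of the exact ground state

We prove (a), that is, $\pi=\pi'$.

**Step 1: local fields of the Gibbs samples.** Fix $n$. Appending a further function $f(S)$ to $\tau$, with $x$ extended by zero, leaves the Gibbs measure unchanged. So the empirical mean of $f$ converges to the corresponding entry of $\nabla\mathscr P(x)=\nabla_x\mathscr P(q,x)$. Hence the empirical spin law converges to $\mathbb E\kappa_{X_0}$.

Since $\hat r\to r$, the law of $S_i$ given the other spins is $\kappa_{F_i}+o(1)$. For bounded Lipschitz $f$, put
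$$Y_i=f(S_i,F_i)-\int f(S,F_i)\,\kappa_{F_i}(dS).$$
The conditional mean of $Y_i$ is $o(1)$, and resampling $S_i$ changes $Y_j$ by $o(1)$ for $j\neq i$. As in [21], it follows that $N^{-1}\sum Y_i\to0$ in $L^2$.

Every limit of the empirical law of $(S_i,F_i)$ thus has the form $\vartheta(dF)\kappa_F(dS)$. Up to the factor $e^{\beta v}$, its spin density is the Laplace transform of $e^{-\beta\Phi_0(F)}\vartheta(dF)$ on an open ball. This determines $\vartheta$. So the empirical law converges to the law of $(S,X_0)$.

**Step 2: $\pi'$ is admissible along the full sequence of sizes.** Let $S$ now denote the sampled configuration, and let $z$ be an independent standard Gaussian vector. Put $\epsilon=\epsilon_n$ and
$$b'=b+\epsilon^{1/2}z+\epsilon^{3/4}S .$$
Let $S'$ be the ground state for $(J,b')$.

The fields $b+\epsilon^{1/2}z$ have the law of $(I+O(\epsilon))b$. They therefore change the expected minimum energy by $O(\epsilon N)$. Comparing the energies of $S'$ and $S$ in the fields $b'$ gives
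$$\epsilon^{3/4}\,\mathbb E\big[|S|^2-S\cdot S'\big]\le C\epsilon N .$$
Hence
$$\limsup_NN^{-1}\mathbb E|S-S'|^2\le C\epsilon^{1/4}+1-t_* .$$
For large $n$, the empirical law of spins and local fields of $S'$ thus lies in any given neighbourhood of $\pi'$ with probability at least $1/2$.

The relative entropy of $(J,b')$ with respect to $(J,b)$ is at most $C\epsilon^{1/2}N$. Indeed, the shift of $z$ costs at most $\epsilon^{1/2}N/2$, and the change of covariance costs $O(\epsilon N)$. By the entropy inequality, the same neighbourhood contains $\pi_N$ with probability at least $e^{-C\epsilon^{1/2}N-2}$. Letting $n\to\infty$ proves the claim.

**Step 3: the spin law determines the field law.** Change variables from $(J,b)$ to $(J,S,\mu)$, where $S$ is the ground state and $b=\mu S-JS$. A stationary configuration is a ground state exactly when
$$d\cdot(\mu-J)d\ge0\quad\text{for all }d\text{ with }|S_i+d_i|=1\text{ for every }i .\tag{C1}$$
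The Jacobian is $\det\mathcal M$. By the area formula, the joint density is proportional to
$$\exp\Big(-\frac N2\sum_{i<j}J_{ij}^2-\frac12\sum_ib_i\cdot D^{-1}b_i\Big)\,\det\mathcal M\;1_{\text{(C1)}}.$$

For fixed $S$, condition (C1) is convex in $(J,\mu)$. On that set $\mathcal M$ is affine and positive semidefinite, so $\det\mathcal M$ is log-concave. Since $|\mu|\le|b|+\sqrt N\|J\|$, the Gaussian factor is uniformly log-concave in $(\sqrt NJ,\mu)$. The conditional law given $S$ therefore has Gaussian concentration [22]. In particular, for bounded Lipschitz $f$, the average $\pi_N(f)$ deviates by $\epsilon$ from its conditional mean with probability at most $2e^{-c\epsilon^2N}$.

Fix a small $\delta>0$. Let $E$ and $E'$ be the events that $\pi_N$ is very close to $\pi$ and to $\pi'$ respectively, each intersected with $\{|J|\le3,\ |b|^2\le CN\}$. Along a common sequence of sizes both have probability $e^{-o(N)}$. Choose configurations $S$ and $S'$ such that $\mathbb P(E|S)$ and $\mathbb P(E'|S')$ are $e^{-o(N)}$. By symmetry, assume that the marginal density of the ground state at $S$ is at least that at $S'$.

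The common spin marginal has full support. Partition the sphere into small cells with positive mass and null boundaries, and match the sites of $S$ and $S'$ at random, within cells as far as possible. If the neighbourhoods are small enough, every site has mean squared mismatch at most $\delta^4$. By Markov's inequality, we can relabel $S'$ so that
$$\sum_i(1+\mu_i^2)|S_i-S_i'|^2\le C\delta^4N$$
on a part of $E$ that has at least half its conditional probability.

Let $R_i$ be the smallest rotation taking $S_i$ to $S_i'$. On that part of $E$, keep $J$ fixed and translate $\mu$ to
$$\mu_i'=\mu_i+3\big(\delta+|S_i-S_i'|^2/\delta\big).$$
For every $d$ we have $|Rd\cdot JRd-d\cdot Jd|\le6|d||Rd-d|$, and hence
$$Rd\cdot(\mu'-J)Rd\ge d\cdot(\mu-J)d .$$
So $(J,S',\mu')$ satisfies (C1), and its determinant is no smaller. The fields change by at most $C\delta\sqrt N$, which costs a factor $e^{-C\delta N}$ in the density.

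Given $S'$, both the translated set and $E'$ thus have probability at least $e^{-C\delta N}$. On the first, $\pi_N(f)$ is within $C\delta$ of $\pi(f)$. On the second, it is within $\delta$ of $\pi'(f)$. Concentration forces $|\pi(f)-\pi'(f)|\le C\sqrt\delta$. As $\delta$ is arbitrary, $\pi=\pi'$.

## Appendix D: Derivation of the density of quartic potentials

We prove (d), with the conventions of Appendix B. For small $s$, the matrix $L_s$ has a simple top eigenvalue and satisfies $A(L_s)\le1/(4m)$.

**The bound on $\gamma$.** Linear response accounts for only part of the variance required by (A5), so the rest must come from jumps across the slit. We show that too large a $\gamma$ would empty the slit.

Suppose that $t^{5/8}\gamma(t)$ is unbounded. It then tends to infinity along support points $t_j\to0$ of $\zeta$. Replace $t_j$ by a maximizer $t$ of $u^{5/4}\gamma(u)$ on $(0,t_j]$. This is again a support point. With $\bar\gamma=\gamma(t)$, we have
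$$t^{5/8}\bar\gamma\to\infty,\qquad\gamma(u)\le\bar\gamma\,(t/u)^{5/4}\quad(u\le t).\tag{D1}$$
Put $\eta=1/(100m)$ and $s=(1-\eta)t$. We estimate both sides of (A7) at time $s$.

For the left side,
$$\int_0^s\gamma\,T\cdot dT=\frac12\int\|T(u\wedge s)\|^2\zeta(du)\ge\frac1m\int_0^su\gamma\,du .$$
By (A5), $\int_0^s\gamma\,dh=\int h(u\wedge s)\,\zeta(du)\le\gamma(s)h(s)$. Use (A1) and (A5) at support points of $\zeta_n$ converging to $t$. They give $h(s)\le\int_s^tV\cdot dT\le\eta t^2$. Therefore
$$\mathbb E\mathcal V_s(S)\ge\frac1m\int_0^su\gamma\,du-3\eta\bar\gamma t^2 .\tag{D2}$$

For the right side, resample the noise $Z_u$ to $Z_u'$. Then $\mathbb E|S^\circ-S_u^\circ|^2$ is half the mean squared change of $\sigma_s$ along the segment $X_s+\xi_\theta$, where
$$\xi_\theta=Z_s-Z_u+(1-\theta)Z_u'+\theta Z_u,\qquad0\le\theta\le1 .$$
The segment almost surely misses the rim of the slit. The change is thus an integral of $K$, plus a jump of size $2\delta$ if the slit is crossed.

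Since $X_s$ is independent of the noises and has density at most $\bar p$, the integral has mean square at most $2uA(L_s)\le u/(2m)$. Given the noises, the segment crosses an area element $d\mathsf a$ at $y_0$ with probability
$$|e_1\cdot(Z_u-Z_u')|\int_0^1p_s(y_0-\xi_\theta)\,d\theta\;d\mathsf a .$$
Consequently
$$\mathbb E|S^\circ-S^\circ_u|^2\le\frac u{2m}+C\sqrt u\int_{\rm slit}\delta^2\,\sup_\theta\big(\mathbb Ep_s(y_0-\xi_\theta)^2\big)^{1/2}d\mathsf a .\tag{D3}$$

Fix $y_0$ on the slit, with $\delta\ge t^{1/6}$ and $k:=\delta\bar\gamma\sqrt t\ge1$. Equations (1) and (4) give
$$\psi_s(y_0+z)-\psi_s(y_0)-\sigma^\pm\cdot z\le C(\delta|z|+|z|^{4/3}).$$
Let $|y-y_0|\le\sqrt{kt}$. By (A6), both vectors $a=(1-\epsilon_n)\sigma^\pm$ can be used in (A9), with
$$\gamma(s)B\le C\bar\gamma\big(\delta\sqrt{kt}+(kt)^{2/3}\big)\le Ck^{5/3}.$$
For one of them $|d|\ge\delta/2$. By (B3), the integral in (A9) is then at least $c\bar\gamma^2\delta^2t=ck^2$. Hence $p_s(y)\le Ce^{-ck^2}$.

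Also $\mathbb P(|\xi_\theta|>\sqrt{kt})\le Ce^{-ck}$. So the supremum in (D3) is at most $Ce^{-ck}$. On the rest of the slit we bound it by $\bar p$. The integral in (D3) is therefore at most
$$C\int_0^{t^{1/6}}\delta^3d\delta+C\int_0^\infty\delta^3e^{-c\delta\bar\gamma\sqrt t}\,d\delta\le Ct^{2/3}+C\bar\gamma^{-4}t^{-2}.$$
By (D1) this is $o(\sqrt t)$, and $\int_0^s\sqrt u\,\gamma\,du\le4\bar\gamma t^{3/2}$. Since $\dot T\preceq I$,
$$\mathbb E\mathcal V_s(S^\circ)\le\frac1{2m}\int_0^su\gamma\,du+o(\bar\gamma t^2).$$

Combine this with (A7) and (D2), and use $\int_0^su\gamma\,du\ge\bar\gamma t^2/8$. We get $1/(16m)\le3\eta+o(1)$, which is false. Thus $\gamma(t)\le Ct^{-5/8}$.

**The lower bound on the density.** Let $y=(\mu-L_s)\sigma$ lie in the region $\mathcal C$ for the matrix $L_s$. Take $w=\sigma$ in (A8). Bound $\Phi_u$ from above and $\Phi_s$ from below by (A6). Up to errors that vanish as $n\to\infty$, this gives
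$$\mathbb EU_u\le\mathbb E\max_{|\sigma+d|=1}\Big[z\cdot d+\tfrac12d\cdot\Lambda_ud-\tfrac12d\cdot(\mu-L_s)d\Big].$$
Here $z$ is centred Gaussian with covariance $2T(u)-T(s)$.

By (4), the maximum is at most $C(|z|^{4/3}+|\Lambda_u|^2)$. The bound on $\gamma$ gives $|\Lambda_u|\le Cu^{3/8}$. Hence $\mathbb EU_u\le Cu^{2/3}$, and
$$\int\mathbb EU_u\,\zeta(du)\le C\int_0^1u^{-1/3}\gamma(u)\,du\le C\int_0^1u^{-23/24}du<\infty,$$
uniformly in $s$ and $y$.

The region $\mathcal C$ is bounded, so Jensen's inequality in (A8) gives $p_s(y)\ge c>0$ on it. Letting $n\to\infty$ and then $s\to0$ transfers the bound to the density of $H$. This completes the proof of Proposition 3. ∎
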